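# Lower Bounds for BMRM from the Centroid of a Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bundle method for regularized risk minimization (BMRM) finds an $\varepsilon$ accurate solution in $O(1/\varepsilon)$ iterations. Saha, Zhang and Vishwanathan stated a matching lower bound: on a suitable problem in $\mathbb R^d$, both the stopping gap and the primal gap are at least $1/(2\lambda t)$ after $t<d/2$ iterations. We prove this, for all $t<d$, from the single fact that a maximum is at least an average. The proof uses no induction, no dual problem and no optimality conditions. We also show that the function printed in the original paper is solved by BMRM in two steps, so that a change of example is necessary. Our example has the same form and the same constants.

## 1 Introduction

Support vector machines and many related models are trained by solving

$$\min_{\mathbf w\in\mathbb R^d} J(\mathbf w):=\lambda\Omega(\mathbf w)+R_{\rm emp}(\mathbf w),\tag{1}$$

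where $\lambda>0$, the regularizer $\Omega$ is strongly convex, and the empirical risk $R_{\rm emp}$ is convex but possibly nonsmooth.

BMRM [1, 2] starts from a point $\mathbf w_0$, usually $\mathbf 0$. In iteration $t$ it obtains a subgradient $\mathbf a_t\in\partial R_{\rm emp}(\mathbf w_{t-1})$, sets $b_t=R_{\rm emp}(\mathbf w_{t-1})-\langle\mathbf a_t,\mathbf w_{t-1}\rangle$, and takes $\mathbf w_t$ to be the minimizer of the model

$$J_t(\mathbf w):=\lambda\Omega(\mathbf w)+\max_{1\le j\le t}\{\langle\mathbf a_j,\mathbf w\rangle+b_j\}.\tag{2}$$

With $\mathbf w^*$ the minimizer of $J$, progress is measured by the stopping gap and the primal gap,

$$\varepsilon_t:=\min_{0\le t'\le t}J(\mathbf w_{t'})-J_t(\mathbf w_t),\qquad \delta_t:=\min_{1\le t'\le t}J(\mathbf w_{t'})-J(\mathbf w^*).\tag{3}$$

It was shown in [1] that $O(1/\varepsilon)$ iterations bring $\varepsilon_t$ below $\varepsilon$. The main theorem of [3] says that this is tight: there is a function satisfying the assumptions of [1] for which $\varepsilon_t$ and $\delta_t$ are at least $1/(2\lambda t)$ whenever $t<d/2$. The argument there uses Hadamard matrices, a minimax theorem, a dual quadratic program and the map from dual to primal solutions. The same authors later gave examples with the hinge loss [4].

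Two other routes lead to a lower bound of this order. The classical one [5; 6, Section 3.2.1; 7, Section 3.5] takes the largest coordinate plus a quadratic, and shows by induction that the iterates gain at most one nonzero coordinate per step. The other identifies BMRM with a Frank–Wolfe method on the dual [8, 9] and applies the sparsity bound on the simplex [10, 11, 12].

In this paper we take the classical function and complete the square. Problem (1) then asks for the smallest ball enclosing a regular simplex, and the model (2) asks for the smallest ball enclosing one of its faces. The center of that ball is the centroid of the face, however the face was reached. Both gaps can therefore be read off without following the run. The ingredients are old. The regular simplex is the extremal example for core-sets of Bădoiu and Clarkson [13], and the enclosing ball objective is written in the form (1) in [14]. Our contribution is the short proof that results from applying them to BMRM.

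One correction is needed. The matrix in [3] is not orthonormal, and for the particular function printed there the bounds are false (Appendix A). We prove them for the function obtained by using any orthonormal matrix instead and adding a constant.

## 2 Preliminaries

Bold letters denote vectors, $w_i$ is the $i$-th coordinate of $\mathbf w$, $\|\cdot\|$ is the Euclidean norm, and $[t]:=\{1,\dots,t\}$. All our examples use $\Omega=\frac12\|\cdot\|^2$. This function equals its Fenchel dual $\Omega^*$, so the Hessian of $\Omega^*$ is the identity.

A vector $\mathbf a$ is a subgradient of $F$ at $\mathbf w$, written $\mathbf a\in\partial F(\mathbf w)$, if $F(\mathbf w')\ge F(\mathbf w)+\langle\mathbf a,\mathbf w'-\mathbf w\rangle$ for all $\mathbf w'$. In particular, each affine function in (2) lies below $R_{\rm emp}$, and $J_t\le J$.

When $F$ is a maximum of finitely many affine *pieces*, a piece is *active* at $\mathbf w$ if it attains the maximum there. The slope of an active piece is a subgradient. In Section 3, as in the proofs of [3], BMRM is given such a slope, with ties broken in any manner. The affine function it adds to (2) is then the piece itself. Section 4 removes this convention.

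## 3 Lower Bounds

We first recall the upper bound to be matched. Only its hypotheses enter our results.

**Theorem 1** (Theorem 4 of [1], as quoted in [3])**.** *Suppose that $J\ge0$, that the subgradients of $R_{\rm emp}$ have norm at most $G$ on a set containing the iterates, and that the Hessian of $\Omega^*$ has norm at most $H^*$ on $-\lambda^{-1}\operatorname{conv}\{\mathbf a_1,\dots,\mathbf a_t\}$. If $\varepsilon<4G^2H^*/\lambda$, then the number of steps needed to reach $\varepsilon_t<\varepsilon$ is at most*

$$\log_2\frac{\lambda J(\mathbf 0)}{G^2H^*}+\frac{8G^2H^*}{\lambda\varepsilon}-4 .$$

Fix $\lambda>0$, $d\ge2$ and a starting point $\mathbf w_0\in\mathbb R^d$. Let $\mathbf u_1,\dots,\mathbf u_d$ be any orthonormal basis, with the sign of $\mathbf u_1$ chosen so that $\langle\mathbf u_1,\mathbf w_0\rangle\ge0$. For $\mathbf w_0=\mathbf 0$ there is no condition, and one may take the standard basis or the normalized columns of a Hadamard matrix. Define

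$$J(\mathbf w):=\underbrace{\frac1{2\lambda}+\max_{i\in[d]}\langle\mathbf u_i,\mathbf w\rangle}_{R_{\rm emp}(\mathbf w)}+\underbrace{\frac\lambda2\|\mathbf w\|^2}_{\lambda\Omega(\mathbf w)}=\frac1{2\lambda}\max_{i\in[d]}\|\mathbf u_i+\lambda\mathbf w\|^2.\tag{4}$$

**Theorem 2.** *The function (4) meets the hypotheses of Theorem 1 with $G=H^*=1$, and $\varepsilon_t\ge\frac1{2\lambda t}$ for all $1\le t<d$.*

*Proof.* The hypotheses hold because $J$ is a maximum of squares and $R_{\rm emp}$ is 1-Lipschitz.

Let $S\subset[d]$ index the pieces in $J_t$, so that $s:=|S|\le t<d$, and let $\mathbf c:=\frac1s\sum_{i\in S}\mathbf u_i$. By orthonormality,

$$\|\mathbf u_i-\mathbf c\|^2=1-\frac1s\quad(i\in S),\qquad\|\mathbf u_i-\mathbf c\|^2=1+\frac1s\quad(i\notin S).\tag{5}$$

A maximum is at least an average, so for every $\mathbf w$,

$$2\lambda J_t(\mathbf w)=\max_{i\in S}\|\mathbf u_i+\lambda\mathbf w\|^2\ \ge\ \frac1s\sum_{i\in S}\|\mathbf u_i+\lambda\mathbf w\|^2=\|\mathbf c+\lambda\mathbf w\|^2+1-\frac1s.\tag{6}$$

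The right side is minimized only at $\lambda\mathbf w=-\mathbf c$, where (5) shows that equality holds. Hence $\lambda\mathbf w_t=-\mathbf c$. Since some index lies outside $S$, (5) gives

$$2\lambda J_t(\mathbf w_t)=1-\frac1s\le1-\frac1t,\qquad 2\lambda J(\mathbf w_t)=1+\frac1s\ge1+\frac1t.\tag{7}$$

This holds for every $1\le t<d$, and also $2\lambda J(\mathbf w_0)\ge\|\mathbf u_1+\lambda\mathbf w_0\|^2\ge1$. Therefore $2\lambda\varepsilon_t\ge1-(1-\frac1t)=\frac1t$. ∎

The primal gap requires no further calculation.

**Theorem 3.** *For the same function, $\delta_t\ge\frac1{2\lambda t}$ for all $1\le t<d$.*

*Proof.* By (7), $2\lambda J(\mathbf w_{t'})\ge1+\frac1t$ for each $t'\in[t]$, while $2\lambda J(\mathbf w^*)\le2\lambda J(\mathbf 0)=1$. ∎

Given $\varepsilon$, take $d>\frac1{2\lambda\varepsilon}$. Neither gap falls below $\varepsilon$ as long as $t\le\frac1{2\lambda\varepsilon}$, so Theorem 1 is tight up to a constant factor in both $\varepsilon$ and $\lambda$. This completes the proof of the main result.

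The same calculation yields three further facts.

* *Exact values.* The argument around (6) with $S=[d]$ gives $2\lambda J(\mathbf w^*)=1-\frac1d$. By (5), the pieces active at $\mathbf w_t$ are exactly those outside $S$, so $s=t$. For $\mathbf w_0=\mathbf 0$ we get $\varepsilon_t=\frac1{2\lambda t}$ and $\delta_t=\frac1{2\lambda t}+\frac1{2\lambda d}$.
* *One function for all starting points.* Theorem 3 does not use the sign of $\mathbf u_1$. To remove it from Theorem 2, multiply every $\mathbf u_i$ in the last expression of (4) by $\sqrt2$. Then $G=\sqrt2$, the values of $J_t(\mathbf w_t)$, $J(\mathbf w_t)$ and $J(\mathbf w^*)$ double, and from any start $\varepsilon_t\ge J(\mathbf w^*)-J_t(\mathbf w_t)=\frac1\lambda(\frac1t-\frac1d)\ge\frac1{2\lambda t}$ for $t\le d/2$.
* *Nonnegative losses.* $R_{\rm emp}$ is positive at $\mathbf 0$ and at $\mathbf w_0,\dots,\mathbf w_{d-1}$. Replacing it by $\max(0,R_{\rm emp})$, a multiclass hinge loss, changes neither these iterates nor the proofs of Theorems 2 and 3.

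## 4 A variant for arbitrary subgradients

On (4), a well chosen mixture of active slopes would help BMRM: the subgradient $\frac1d\sum_i\mathbf u_i$ at $\mathbf 0$ solves the problem in one step. This case is not treated in [3]. We show here that the bounds can be made independent of the choice of subgradient. The starting point must then be restricted, since a run started at $\mathbf w^*$ with the subgradient $-\lambda\mathbf w^*$ always stops at once.

We break ties by small offsets, a device from oracle complexity (see [15]), and combine the induction of [6] with the sparsity bound of [11]. We use two textbook facts about a maximum $F$ of finitely many affine pieces [16, Chapter VI]. First, $\partial F(\mathbf w)$ is the convex hull of the active slopes. Second, the minimizer of $F+\frac\lambda2\|\cdot\|^2$ satisfies $-\lambda\mathbf w\in\partial F(\mathbf w)$.

**Theorem 4.** *Let $\eta:=\frac1{2\lambda d^2}$ and $R_{\rm emp}(\mathbf w):=\frac1\lambda+\max_{i\in[d]}(w_i-i\eta)$. The hypotheses of Theorem 1 hold with $G=H^*=1$. If $\mathbf w_0=\mathbf 0$, then for every choice of subgradients and all $1\le t<d$, both $\varepsilon_t$ and $\delta_t$ are at least $\frac1{2\lambda t}$.*

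*Proof.* The risk is 1-Lipschitz. Since $d\eta\le\frac1{2\lambda}$, the objective is at least the function (4) for the standard basis $\mathbf e_1,\dots,\mathbf e_d$, and so is nonnegative. From now on we drop the constant $\frac1\lambda$, which affects neither the iterates nor the gaps.

Let $\Delta_t:=\operatorname{conv}\{\mathbf e_1,\dots,\mathbf e_t\}$. We claim that $\mathbf a_t$ and $-\lambda\mathbf w_t$ lie in $\Delta_t$ for all $t\in[d]$. By induction, $\mathbf w_{t-1}$ vanishes in coordinates $t,\dots,d$, so piece $t$ is strictly larger there than every later piece. The first fact gives $\mathbf a_t\in\Delta_t$. Both facts applied to (2) then give $-\lambda\mathbf w_t\in\operatorname{conv}\{\mathbf a_1,\dots,\mathbf a_t\}\subseteq\Delta_t$.

Put $\mathbf z_t:=-\frac1{\lambda t}(\mathbf e_1+\dots+\mathbf e_t)$. For $1\le t'\le t<d$, the last coordinate of $\mathbf w_{t'}$ is zero, and $\|\lambda\mathbf w_{t'}\|^2\ge\frac1t$ by Cauchy–Schwarz. Thus

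$$J(\mathbf w_{t'})\ge\frac1{2\lambda t}-d\eta=\frac1{2\lambda t}-\frac1{2\lambda d},\qquad J_t(\mathbf w_t)\le J(\mathbf w^*)\le J(\mathbf z_d)\le-\frac1{2\lambda d}.$$

This bounds $\delta_t$, as well as the terms of $\varepsilon_t$ with $t'\ge1$. For $t'=0$, note that $b_j\le R_{\rm emp}(\mathbf 0)=J(\mathbf w_0)$ and $\langle\mathbf a_j,\mathbf z_t\rangle=-\frac1{\lambda t}$ for each $j\in[t]$. Hence $J_t(\mathbf w_t)\le J_t(\mathbf z_t)\le J(\mathbf w_0)-\frac1{2\lambda t}$. ∎

## 5 Discussion and Conclusions

We obtained both lower bounds of [3] from the distances (5) and the inequality (6). They hold with the original constant, in every dimension $d\ge2$, and over twice the original range of $t$.

The earlier arguments are not long, but each has steps that Section 3 does without. In [3], a minimax theorem, a dual program and the primal–dual map are used to find $\mathbf w_t$; the average in (6) replaces all three. The classical route [5, 6, 7] needs an optimality condition to place the iterates of BMRM in the span of the subgradients, and then an induction under a prescribed rule for ties. It yields $\frac1{2\lambda d}$, and reaching $\frac1{2\lambda t}$ takes further estimates like those in Section 4. The Frank–Wolfe route [10, 11, 12] needs the equivalence of the two algorithms. It bounds the dual error, so the primal gap requires a separate argument.

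Those routes do apply to wider classes of algorithms, and [4] treats the binary hinge loss, which we do not. Our shortcut comes from using the exact minimization in (2). The $O(1/\sqrt\varepsilon)$ solver in the second part of [3] is an application of Nesterov's excessive gap method. It is independent of the lower bound and is unaffected by our correction.

## Appendix

### A The Hadamard example

Let $d\ge8$ be a power of two and let $\mathbf H$ be the Hadamard matrix of order $d/2$. The function in [3] is $J(\mathbf w)=\max_{\mathbf v}\langle\mathbf v,\mathbf w\rangle+\frac\lambda2\|\mathbf w\|^2$, where $\mathbf v$ ranges over the columns of

$$\mathbf A=\frac1{\sqrt d}\begin{pmatrix}\mathbf H&-\mathbf H\\-\mathbf H&\mathbf H\end{pmatrix}.$$

These columns are unit vectors, but column $i+d/2$ is the negative of column $i$.

Suppose the first subgradient is a column $\mathbf a$. Then $J_1(\mathbf w)=\langle\mathbf a,\mathbf w\rangle+\frac\lambda2\|\mathbf w\|^2$ and $\mathbf w_1=-\mathbf a/\lambda$. By Cauchy–Schwarz, the only column active at $\mathbf w_1$ is $-\mathbf a$. Therefore $J_2(\mathbf w)=|\langle\mathbf a,\mathbf w\rangle|+\frac\lambda2\|\mathbf w\|^2$ and $\mathbf w_2=\mathbf 0=\mathbf w^*$. Thus $\varepsilon_2=\delta_2=0$, although $2<d/2$.

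The proof in [3] uses both that the columns are orthonormal and that $\max_{\mathbf v}\langle\mathbf v,\mathbf w\rangle\ge0$ for every $\mathbf w$. No finite set of vectors has both properties, as the point $\mathbf w=-\sum_{\mathbf v}\mathbf v$ shows. In (4) we keep orthonormality, and the constant $\frac1{2\lambda}$ supplies $J\ge0$.
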